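# Diffusion Models Can Sample with Less Context Than Their Scores Need: A Sharp Theory for Gaussian Process Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion transformers for long sequences often let each frame see only $J$ frames on either side. We ask how large $J$ must be for a model trained by score matching to generate $N$ frames of a stationary Gaussian process. Existing guarantees choose $J$ so that the score is accurate. We show that score accuracy and sampling accuracy can have different thresholds, and we determine both for every positive, nonconstant, analytic spectral density $f$. The thresholds are $\log N/(2\tau_{\rm sc})$ and $\log N/(2\tau_{\rm gen})$, where the two constants are read off the analytic continuation of $\log f$. The sampling threshold is the same for the backward SDE and the probability flow ODE. We prove that $\tau_{\rm sc}\le\tau_{\rm gen}<2\tau_{\rm sc}$ and that the factor $2$ is optimal. The gap arises because truncation errors at different noise levels cancel. Consequently, the total variation error can vanish while the excess training loss grows like $N^{1/2-\delta}$. For the covariance $\exp(-|k|^\nu/\ell)$, the required context is $\frac{\ell}{2}\log N$ at both $\nu=1$ and $\nu=2$, and is of order $\ell^{1/\nu}\log N$ in between when $\ell$ is large.

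## 1 Introduction

Diffusion models generate data by reversing a noising process with a learned score function (Song et al., 2021). With a transformer as the score network (Peebles and Xie, 2023), they have become a standard tool for video and time series. Full attention is expensive on long sequences, so the network is often confined to a temporal window.

Fu et al. (2024) studied diffusion transformers on Gaussian process data. Their construction discards correlations beyond a truncation length, chosen so that the score remains accurate. Girsanov's theorem then converts score accuracy into sampling accuracy. For the covariance $\exp(-|k|^\nu/\ell)$, each of their attention layers spans about $(\ell\log N)^{1/\nu}$ frames, so faster decay permits shorter attention.

This argument gives a sufficient context length. However, a sampler uses the score at every noise level in turn, and the errors caused by a fixed window are strongly related across levels. The training loss adds their squares, whereas the sampler adds them with signs. This leads to two questions:

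> *Does accurate generation need as much temporal context as accurate score approximation?*
>
> *If not, which property of the temporal dependencies determines the difference?*

We answer both for the population minimizer of the score matching loss among all networks with a given window.

**Contributions.**

- We determine the critical window for score approximation (Theorem 1) and for generation in total variation (Theorem 2), with exact leading constants. The second is our main result. It covers finite sequences, including their boundaries, and both the stochastic and the deterministic sampler.

- We prove that generation needs more than half of the context that the score needs, and never more than all of it (Lemma 1). Both ends are sharp. Between the two thresholds, the excess loss diverges polynomially while the generated law converges to the data law (Corollary 1). This already happens for an autoregressive process of order three.

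- We evaluate the thresholds for the covariance family $\exp(-|k|^\nu/\ell)$ used by Fu et al. (Proposition 1). The required context is not monotone in the decay exponent $\nu$. For $\nu=2$, it scales as the square of the correlation length.

**Related Works.** Fu et al. (2024) and Ye and Chen (2025) bound the network size and sample size of diffusion transformers on Gaussian processes. Montanari (2023, Proposition 7.1) shows that a trained convolutional denoiser with a fixed window misses a global Gaussian factor. Kamb and Ganguli (2024) use optimal local scores to explain the outputs of convolutional models.

Gottwald et al. (2025) prove that the error of the optimal local score decays exponentially for strongly log-concave Markov fields. Hu et al. (2025) derive sufficient window sizes from conditional mutual information. Closest to our setting, Su et al. (2026) treat Gaussian sequences with banded precision. They obtain a total variation bound with a term $\sqrt N\rho^J$, for some $\rho<1$, when the sampler uses a truncated precision matrix. These results give sufficient windows. We identify the exact exponent, do not assume banded precision, and analyze the score that training selects. For masked diffusions on sparse random graphs, Huang et al. (2026) characterize when bounded windows achieve KL error $o(N)$.

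The standard passage from score error to sampling error is due to Chen et al. (2023). Giapitzakis et al. (2026) improve its dependence on the time horizon. Their bound still requires a small score error, so it does not cover the regime between our thresholds. Exact covariance equations for Gaussian diffusion samplers appear in Pierret and Galerne (2024).

Our tools are classical. We use the Wiener–Hopf analysis of finite Toeplitz systems (Baxter, 1963) and contour integration in a spectral parameter, as in Toeplitz trace formulas (Widom, 1976). Theorem 1 follows the pattern of Bernstein's theorem relating analyticity to polynomial approximation. Lemma 1 uses Nevanlinna's principle of harmonic measure in its Brownian form.

**Notation.** Let $\mathbb S$ be the unit circle with uniform probability measure, and let $\mathbb A_\tau=\{z:e^{-\tau}<|z|<e^\tau\}$. For a function $g$ on $\mathbb S$, $\|g\|$ is its $L^2$ norm and $\hat g(k)$ is its $k$-th Fourier coefficient. We write ${\rm Toep}(g)=[\hat g(i-j)]_{i,j\le N}$. The operator and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_{\rm F}$. The imaginary unit is $\mathrm i$, and ${\rm Log}$ is the principal logarithm. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the process and on fixed exponents such as $\tau$. They do not depend on $N$, $J$, $T$ or the noise level.

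## 2 Gaussian Process and Windowed Diffusion Model

**Gaussian Process.** The data consist of $N$ frames in $\mathbb R^d$ with joint law $P_0={\sf N}(\mathbf 0,\boldsymbol\Gamma\otimes\boldsymbol\Sigma)$, where $\boldsymbol\Gamma_{ij}=\gamma_{i-j}=\gamma_{j-i}$. The spectral density is $f(z)=\sum_k\gamma_kz^k$. It satisfies $f(z)=f(1/z)$ and $\boldsymbol\Gamma={\rm Toep}(f)$. The process stays fixed as $N$ grows.

**Assumption 1.** *The matrix $\boldsymbol\Sigma$ is positive definite, $\gamma_k$ decays at least exponentially, and $f$ is positive and nonconstant on $\mathbb S$.*

**Windowed Score.** The forward process has marginal density $p_t$ equal to that of ${\sf N}(\mathbf 0,e^{-t}\boldsymbol\Gamma\otimes\boldsymbol\Sigma+(1-e^{-t})\mathbf I)$. For $J\ge1$, let $W_i=\{1\le j\le N:|i-j|\le J\}$. Let $\mathcal S_J$ consist of all measurable maps $\mathbf s(\mathbf v,t)$ whose $i$-th output frame depends only on $t$ and the input frames in $W_i$. The smallest achievable excess loss is

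$$
\mathcal L_{N,J}=\min_{\mathbf s\in\mathcal S_J}\int_0^T\mathbb E_{\mathbf v\sim p_t}\|\mathbf s(\mathbf v,t)-\nabla\log p_t(\mathbf v)\|_2^2\,{\rm d}t .
$$

We denote the minimizer by $\mathbf s_J$. It also minimizes the population denoising loss (Vincent, 2011). Its $i$-th frame is the conditional expectation of the $i$-th frame of the true score given the window $W_i$. In particular, it is linear in $\mathbf v$.

**Sample Generation.** Starting from $\mathbf X_0^\leftarrow\sim{\sf N}(\mathbf 0,\mathbf I)$, we run

$$
{\rm d}\mathbf X_t^\leftarrow=\Big[\frac12\mathbf X_t^\leftarrow+\frac{1+\eta}{2}\,\mathbf s_J(\mathbf X_t^\leftarrow,T-t)\Big]{\rm d}t+\sqrt\eta\,{\rm d}\mathbf W_t. \tag{1}
$$

The choice $\eta=1$ is the backward SDE, and $\eta=0$ is the probability flow ODE. We write $\widehat P_J$ for the law of $\mathbf X_T^\leftarrow$. No early stopping is needed, since $f$ is positive.

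## 3 Measuring Temporal Dependencies by Two Annuli

Under Assumption 1, $\varphi=\log f$ is analytic near $\mathbb S$. Its range on the circle is a nondegenerate real segment $\Lambda=\varphi(\mathbb S)$. Define

$$
\begin{aligned}
\tau_{\rm sc}&=\sup\{\tau:\ \varphi\text{ extends analytically to }\mathbb A_\tau\text{ and }|{\rm Im}\,\varphi|<\pi\text{ there}\},\\
\tau_{\rm gen}&=\sup\{\tau:\ \varphi\text{ extends analytically to }\mathbb A_\tau\text{ and avoids }\Lambda+2\pi\mathrm in\text{ for all integers }n\neq0\}.
\end{aligned}
$$

Both annuli end at a zero or singularity of $f$ if they reach one. The first also ends when $f$ takes a negative value. The second continues until $f$ has wound around the origin and returned to a value that it takes on $\mathbb S$.

**Lemma 1 (Comparison of the Two Widths).** *Under Assumption 1,*

$$0<\tau_{\rm sc}\le\tau_{\rm gen}<2\tau_{\rm sc}<\infty .$$

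The proof is in Appendix A.1. The strict upper bound is essential to our main theorem, because it makes all quadratic error terms negligible.

**Proposition 1 (Widths of Common Covariance Functions).** *The following processes satisfy Assumption 1, with the stated widths. In row (b), $\nu$ is fixed and $\ell\to\infty$.*

| | Process | $\tau_{\rm sc}$ | $\tau_{\rm gen}$ |
|---|---|---|---|
| (a) | $\gamma_k=e^{-\lvert k\rvert^\nu/\ell}$, $\nu\in\{1,2\}$ | $1/\ell$ | $1/\ell$ |
| (b) | $\gamma_k=e^{-\lvert k\rvert^\nu/\ell}$, $1<\nu<2$ | $\Theta(\ell^{-1/\nu})$ | $\Theta(\ell^{-1/\nu})$ |
| (c) | $f(e^{\mathrm i\omega})\propto(\cosh\frac1\ell-\cos\omega)^{-p}$, $2<p\le4$ | ${\rm arsinh}(\sin\frac\pi p\sinh\frac1\ell)$ | $1/\ell$ |
| (d) | $f(e^{\mathrm i\omega})\propto\exp(\frac\ell2\cos\omega)$ | ${\rm arsinh}(2\pi/\ell)$ | ${\rm arsinh}(4\pi/\ell)$ |

The proof is in Appendix A.2. Row (c) is the discrete Matérn family, which is autoregressive of order $p$ for integer $p$. Row (d) is the heat kernel on $\mathbb Z$. There $\tau_{\rm gen}/\tau_{\rm sc}\to2$ as $\ell\to\infty$, so the constant in Lemma 1 is optimal.

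## 4 Context Length for Score Approximation

The first width governs the training loss.

**Theorem 1 (Score Threshold).** *Suppose Assumption 1 holds. Fix $c>0$, and let $J=\lceil c\log N\rceil$ and $T\ge\log N$.*

1. *If $c>1/(2\tau_{\rm sc})$, then $\mathcal L_{N,J}\to0$.*
2. *If $c<1/(2\tau_{\rm sc})$, then*
$$\limsup_{N\to\infty}\frac{\log\mathcal L_{N,J}}{\log N}=1-2c\tau_{\rm sc}.$$
*When $\tau_{\rm gen}>\tau_{\rm sc}$, this upper limit is a limit.*

The proof is in Appendix B. At noise-to-signal ratio $u=e^t-1$, the score is proportional to the filter $1/(f+u)$. Its range is set by the nearest solution of $f(z)=-u$, or by a singularity of $f$. The loss is dominated by the worst noise level.

**Consequence for Transformer Depth.** Consider a transformer with $L$ attention layers of span $h$, whose other operations act frame by frame. It belongs to $\mathcal S_{Lh}$, whatever its weights and activations. For $\nu=2$, Fu et al. use the span $h=O(\sqrt{\ell\log N})$. Theorem 1 shows that, at this span, depth $o(\sqrt{\ell\log N})$ cannot drive the loss to zero.

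## 5 Context Length for Sample Generation

The second width governs the generated distribution.

**Theorem 2 (Generation Threshold).** *Suppose Assumption 1 holds and $\eta\in\{0,1\}$. There is $\theta>0$ such that, for every $s<\tau_{\rm gen}$ and all $N\ge4J$,*

$$
{\rm TV}(P_0,\widehat P_J)\lesssim\sqrt N e^{-sJ}+e^{-\theta J}+\sqrt Ne^{-T}. \tag{2}
$$

*Moreover, fix $c>0$, and let $J=\lceil c\log N\rceil$ and $T\ge\log N$.*

1. *If $c>1/(2\tau_{\rm gen})$, then ${\rm TV}(P_0,\widehat P_J)\to0$.*
2. *If $c<1/(2\tau_{\rm gen})$, then*
$$
\limsup_{N\to\infty}{\rm TV}(P_0,\widehat P_J)=1
\quad\text{and}\quad
\limsup_{N\to\infty}\frac{\log{\rm KL}(P_0\|\widehat P_J)}{\log N}=1-2c\tau_{\rm gen}.
$$

The proof is in Appendix C. Together, the two theorems determine how inaccurate the score of an accurate sampler can be.

**Corollary 1 (Accurate Samples from an Inaccurate Score).** *Suppose Assumption 1 holds, $\eta\in\{0,1\}$, $J=\lceil c\log N\rceil$ and $T\ge\log N$. If $1/(2\tau_{\rm gen})<c<1/(2\tau_{\rm sc})$, then*

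$$
{\rm TV}(P_0,\widehat P_J)\to0\qquad\text{while}\qquad\mathcal L_{N,J}=N^{1-2c\tau_{\rm sc}+o(1)}\to\infty .
$$

*The exponent can be made arbitrarily close to $1/2$ by choosing the process and $c$. Conversely, for every process and every $c$, convergence in total variation implies $\mathcal L_{N,J}=o(\sqrt N)$.*

**Why the Errors Cancel.** The mechanism is visible in the identity

$$
\int_0^\infty\frac{{\rm d}u}{(e^x+u)(e^y+u)}=\frac{x-y}{e^x-e^y},\qquad y\in\mathbb R,\quad|{\rm Im}\,x|<\pi .
$$

For every $u>0$, the integrand has poles on the lines ${\rm Im}\,x=\pm\pi$. The integral continues across those lines and has no pole until $x=y\pm2\pi\mathrm i$. We show that the sampler's leading error has a generating function of this type, with $x=\varphi(z)$ and $y$ ranging over $\Lambda$. The leading error therefore decays at the exponential rate $\tau_{\rm gen}$. The remaining bulk errors decay at every rate below $2\tau_{\rm sc}$, so Lemma 1 makes them negligible.

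**Influence of Covariance Decay.** By Proposition 1, the kernels $e^{-|k|/\ell}$ and $e^{-k^2/\ell}$ have the same critical window $\frac\ell2\log N$. Yet their correlation lengths are $\ell$ and $\sqrt\ell$. For each fixed $1<\nu<2$ and large $\ell$, the window is shorter, of order $\ell^{1/\nu}\log N$. At $\nu=2$, the obstruction is a zero of $f$ at $z=-e^{1/\ell}$, next to the highest frequency. Reproducing the very small power near that frequency requires a long window.

## 6 Conclusion and Discussion

We have determined the context lengths needed to approximate the score and to generate the law of a stationary Gaussian process. They differ by a factor less than two. The corresponding per-frame errors can be exponentially far apart: the KL divergence can be nearly the square of the excess loss.

Our results concern continuous-time samplers and the population minimizer. They do not include estimation or discretization error, and Theorem 2 does not constrain local drifts chosen by another objective. Its lower bound holds along a sequence of lengths in general; Remark 1 gives cases where it holds for all large lengths. We do not treat the critical value of $c$. Stopping at a fixed $t_0>0$ adds a noise floor to the spectrum, and the widths must then be computed for the noised process. Spatial windows and nonseparable covariances remain open.

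## A Omitted Proofs in Section 3

### A.1 Proof of Lemma 1

Continuity gives $\tau_{\rm sc}>0$, and the definitions give $\tau_{\rm sc}\le\tau_{\rm gen}$. Put $\psi(\omega)=\varphi(e^{\mathrm i\omega})$. If $\tau_{\rm sc}=\infty$, then $\psi$ is entire with bounded imaginary part. It is then constant, contrary to Assumption 1.

For the remaining inequality, we may assume $\tau_{\rm gen}>\tau_{\rm sc}$. By compactness and the evenness of $\psi$, there is $\omega_0$ with ${\rm Im}\,\omega_0=\tau_{\rm sc}$ and $|{\rm Im}\,\psi(\omega_0)|=\pi$. The two signs are symmetric, so take ${\rm Im}\,\psi(\omega_0)=\pi$.

Start a planar Brownian motion at $\psi(\omega_0)$. Let $\pi_n$ be the probability that $\Lambda+2\pi\mathrm in$ is the first segment it hits in the family $\Lambda+2\pi\mathrm i\mathbb Z$. Reflection in the line ${\rm Im}=\pi$ gives $\pi_0=\pi_1$. The segments are bounded and nondegenerate, so $\pi_2>0$. Hence $\pi_0<1/2$.

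Fix $s\in(\tau_{\rm sc},\tau_{\rm gen})$, and run a Brownian motion $B$ from $\omega_0$ until it leaves the strip $0<{\rm Im}\,\omega<s$. It exits through the real axis with probability $1-\tau_{\rm sc}/s$. On that event, $\psi(B)$ reaches $\Lambda$ without touching any other segment.

The image of planar Brownian motion under a nonconstant analytic map is a time-changed Brownian motion (Lévy's theorem; Mörters and Peres, 2010, Chapter 7). Therefore $1-\tau_{\rm sc}/s\le\pi_0$. Letting $s\uparrow\tau_{\rm gen}$ gives $\tau_{\rm gen}\le\tau_{\rm sc}/(1-\pi_0)<2\tau_{\rm sc}$. ∎

### A.2 Proof of Proposition 1

**Row (a).** Let $q=e^{-1/\ell}$. For $\nu=1$,

$$f(z)=\frac{1-q^2}{(1-qz)(1-q/z)}.$$

Both factors in the denominator have positive real part on $\mathbb A_{1/\ell}$, so $|{\rm Im}\,\varphi|<\pi$ there. The pole at $1/q$ ends both annuli.

For $\nu=2$, Jacobi's triple product gives

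$$f(z)=\prod_{n\ge1}(1-q^{2n})(1+q^{2n-1}z)(1+q^{2n-1}/z).$$

Thus $f$ is positive on $\mathbb S$, has no zero in $\mathbb A_{1/\ell}$, and vanishes at $-1/q$. Summing the arguments of the factors shows that ${\rm Im}\,\varphi$ is bounded and harmonic in this annulus. At $z=e^{\mathrm ix}/q$ with $|x|<\pi$, all nonconstant factors except $1+e^{\mathrm ix}$ form conjugate pairs. Hence ${\rm Im}\,\varphi=x/2$ there, and the inner circle is symmetric. The maximum principle for bounded harmonic functions gives $|{\rm Im}\,\varphi|\le\pi/2$ throughout.

**Row (b).** Let $g(\omega)=\int_{\mathbb R}e^{-|t|^\nu+\mathrm i\omega t}{\rm d}t$. This function is even and entire. It is positive on $\mathbb R$, being a multiple of a symmetric stable density.

Write $g=\sum_\pm\int_0^\infty e^{-t^\nu\pm\mathrm i\omega t}{\rm d}t$, rotate the rays to $\arg t=\pm\pi/4$, and insert $e^{-t^\nu}=1-t^\nu+O(|t|^{2\nu})$. For $|\arg\omega|\le\pi/8$, this gives

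$$
g(\omega)=b_\nu\,\omega^{-1-\nu}+O(|\omega|^{-1-2\nu}),\qquad b_\nu=2\sin\frac{\pi\nu}{2}\int_0^\infty t^\nu e^{-t}{\rm d}t>0 .
$$

Hence ${\rm Re}\,g>0$ on some strip $|{\rm Im}\,\omega|<y_\nu$. With $\rho=\ell^{1/\nu}$, Poisson summation gives $f(e^{\mathrm i\omega})=\rho\sum_ng(\rho(\omega+2\pi n))$. Thus ${\rm Re}\,f>0$ on $\mathbb A_{y_\nu/\rho}$, and $\tau_{\rm sc}\ge y_\nu/\rho$.

Conversely, the Riemann sums $\rho^{-1}f(e^{\mathrm i\omega/\rho})$ converge to $g$ locally uniformly on $\mathbb C$. By Picard's theorem, $g$ takes a negative value at some $\omega_1$. By Hurwitz's theorem, the sums take that value near $\omega_1$ for all large $\rho$. So $\tau_{\rm sc}=O(1/\rho)$. Lemma 1 transfers both bounds to $\tau_{\rm gen}$.

**Row (c).** For $0<y<1/\ell$, the curve $x\mapsto\cosh(1/\ell)-\cos(x+\mathrm iy)$ is an ellipse with center $\cosh(1/\ell)$ and semi-axes $\cosh y$ and $\sinh y$. Its tangents through the origin give

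$$\max_x|{\rm Im}\,\psi(x+\mathrm iy)|=p\arcsin\frac{\sinh y}{\sinh(1/\ell)}.$$

This equals $\pi$ at the stated value of $\tau_{\rm sc}$. It stays below $2\pi$ up to the singularity at $y=1/\ell$.

**Row (d).** Up to a real constant, $\psi(x+\mathrm iy)=\frac\ell2(\cos x\cosh y-\mathrm i\sin x\sinh y)$. The largest absolute imaginary part is $\frac\ell2\sinh y$. It is attained at $x=\pi/2$, where the real part is the midpoint of $\Lambda$. Setting it equal to $\pi$ and to $2\pi$ gives the two widths. ∎

## B Omitted Proofs in Section 4

### B.1 Reduction and Additional Notation

Rotate each frame into an eigenbasis of $\boldsymbol\Sigma$. The data, the windowed score and the sampler split into $d$ independent scalar problems, whose spectral densities are positive multiples of $f$. Such a multiple shifts $\varphi$ and $\Lambda$ by the same real constant, so it preserves both widths. Losses and KL divergences add over coordinates. Total variation lies between the maximum and the sum of its coordinate values. We may therefore take $d=1$ and $\boldsymbol\Sigma=1$.

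Write $K=f(\mathbb S)=[m_-,m_+]$. The spectrum of $\boldsymbol\Gamma$ lies in $K$. Using Lemma 1, fix any $\tau$ with

$$\tau_{\rm gen}/2<\tau<\tau_{\rm sc}. \tag{3}$$

Set $u=e^t-1$ and $U=e^T-1$. The true score is $-e^t(\boldsymbol\Gamma+u)^{-1}\mathbf v$, and $\mathbf s_J(\mathbf v,t)=-e^t\mathbf A_u\mathbf v$ for a matrix $\mathbf A_u$. Row $i$ of $\mathbf A_u$ is the best approximation of row $i$ of $(\boldsymbol\Gamma+u)^{-1}$ by a vector supported on $W_i$, in the norm defined by $\boldsymbol\Gamma+u$. The loss $\mathcal L_{N,J}$ is the sum of these squared row errors, integrated over $u\in[0,U]$.

Call row $i$ *interior* if $J<i\le N-J$. The interior rows are shifts of one symmetric filter $A_u(w)$. It is the unique trigonometric polynomial of degree at most $J$ satisfying the normal equations

$$\Pi_J[(f+u)A_u]=1,$$

where $\Pi_J$ keeps the frequencies $|k|\le J$. Put $\delta_u=A_u-1/(f+u)$ and $r_u=(f+u)\delta_u$.

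Let $\chi_k(u)$ be the Fourier coefficients of $\log(f+u)$. Define the Wiener–Hopf factor

$$
a_u(z)=\exp\Big(-\tfrac12\chi_0(u)-\sum_{k\ge1}\chi_k(u)z^k\Big)=\sum_{j\ge0}a_{u,j}z^j .
$$

Its coefficients are real, and $a_u(z)a_u(1/z)=1/(f(z)+u)$ on $\mathbb A_{\tau_{\rm sc}}$. For $J\ge0$, set

$$E_{u,J}(w)=a_u(1/w)\sum_{j\ge0}a_{u,J+1+j}\,w^j .$$

### B.2 Error of the Windowed Score

**Lemma 2 (Interior Rows).** *On $\overline{\mathbb A}_\tau$, we have $|f+u|\asymp1+u$ and $|E_{u,J}|\lesssim e^{-\tau J}(1+u)^{-2}$. Uniformly on $\mathbb S$,*

$$\delta_u(w)=-2\,{\rm Re}\big[w^{J+1}E_{u,J}(w)\big]+O\big(e^{-2\tau J}(1+u)^{-2}\big).$$

*Proof.* Take $\tau<\tau'<\tau_{\rm sc}$. On $\overline{\mathbb A}_{\tau'}$, the values of $f$ lie in a compact subset of $\mathbb C\setminus(-\infty,0]$. Hence $|f+u|\asymp1+u$ and ${\rm Log}(f+u)=\log(1+u)+O((1+u)^{-1})$ there. Cauchy's estimates give $\sum_{k\ge1}|\chi_k(u)|e^{\tau k}\lesssim(1+u)^{-1}$. This weighted norm is submultiplicative, so

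$$a_{u,0}\lesssim(1+u)^{-1/2},\qquad\sum_{j\ge1}|a_{u,j}|e^{\tau j}\lesssim(1+u)^{-3/2}.$$

The bound on $E_{u,J}$ follows.

Let $D=w^{J+1}E_{u,J}$ and $\tilde A=1/(f+u)-D-\overline D$. The function

$$(f+u)D=a_u(w)^{-1}\sum_{j>J}a_{u,j}w^j$$

has only frequencies above $J$. Thus $\Pi_J[(f+u)\tilde A]=1$.

Next, $1/(f+u)-D=a_u(1/w)\sum_{j\le J}a_{u,j}w^j$ has no frequency above $J$. For $k>J$, the coefficient of $\tilde A$ at $\pm k$ is therefore $-\hat E_{u,J}(-k-J-1)$. Cauchy's estimates give

$$\|\tilde A-\Pi_J\tilde A\|_\infty\lesssim e^{-3\tau J}(1+u)^{-2}.$$

The polynomial $P=\Pi_J\tilde A-A_u$ satisfies $\Pi_J[(f+u)P]=-\Pi_J[(f+u)(\tilde A-\Pi_J\tilde A)]$. Pairing with $P$ gives $\|P\|\le(m_+/m_-)\|\tilde A-\Pi_J\tilde A\|$. Since $\|P\|_\infty\le\sqrt{2J+1}\|P\|$, the expansion follows. ∎

For the boundary rows, any positive decay rate will suffice.

**Lemma 3 (All Rows).** *There is $\theta\in(0,\tau/2)$ such that every row of $\mathbf A_u-(\boldsymbol\Gamma+u)^{-1}$ has Euclidean norm $O(e^{-2\theta J}(1+u)^{-2})$. Moreover, $\|\mathbf A_u-(1+u)^{-1}\mathbf I\|_2\lesssim(1+u)^{-2}$.*

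*Proof.* We use the argument of Combes and Thomas (1973). Choose $\theta$ so small that $\sum_k|\gamma_k|(e^{2\theta|k|}-1)\le m_-/2$. For $\mathbf S={\rm diag}(e^{\pm2\theta j})$, we then have $\|\mathbf S\boldsymbol\Gamma\mathbf S^{-1}-\boldsymbol\Gamma\|_2\le m_-/2$. The resolvent identity gives

$$\|(\mathbf S\boldsymbol\Gamma\mathbf S^{-1}+u)^{-1}-(1+u)^{-1}\mathbf I\|_2\lesssim(1+u)^{-2}.$$

So the $(i,j)$ entry of $(\boldsymbol\Gamma+u)^{-1}-(1+u)^{-1}\mathbf I$ is $O(e^{-2\theta|i-j|}(1+u)^{-2})$.

The condition number of $\boldsymbol\Gamma+u$ is at most $m_+/m_-$. Comparing the best approximation of a row with its truncation to $W_i$ proves the first claim. Since $\mathbf A_u$ has bandwidth $J$, the entries of $\mathbf A_u-(1+u)^{-1}\mathbf I$ are also $O(e^{-2\theta|i-j|}(1+u)^{-2})$. Schur's test proves the second claim. ∎

### B.3 Proof of Theorem 1

**Reduction to the Infinite Sequence.** Define

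$$\epsilon_J(u)=\int_{\mathbb S}(f+u)\delta_u^2\lesssim e^{-2\tau J}(1+u)^{-3},\qquad\Delta_J=\int_0^\infty\epsilon_J(u)\,{\rm d}u .$$

For $i\in W\subseteq\mathbb Z$, let $q(W)$ be the maximum of $2v_i-\sum_{j,k}\gamma_{j-k}v_jv_k-u\|v\|_2^2$ over $v\in\ell^2(W)$. It is increasing in $W$. The squared error of row $i$ is $q(\{1,\dots,N\})-q(W_i)$, while $\epsilon_J(u)=q(\mathbb Z)-q(\{i-J,\dots,i+J\})$.

Each interior row therefore contributes at most $\Delta_J$ to the loss. By Lemma 3, the other rows contribute $O(Je^{-4\theta J})$ in total. With $J'=\lfloor N/4\rfloor$, each row $J'<i\le N-J'$ contributes at least $\Delta_J-\Delta_{J'}-O(e^{-2T})$. Hence

$$\tfrac12N\Delta_J-o(1)\le\mathcal L_{N,J}\le N\Delta_J+o(1). \tag{4}$$

Every large integer occurs as $\lceil c\log N\rceil$. It remains to find the exponential rate of $\Delta_J$.

**The Upper Limit.** Letting $\tau\uparrow\tau_{\rm sc}$ gives $\limsup\Delta_J^{1/J}\le e^{-2\tau_{\rm sc}}$. Suppose the inequality is strict. Let $b_k(u)$ be the Fourier coefficients of $1/(f+u)$. Since $\epsilon_J(u)\ge m_-|b_{J+1}(u)|^2$, there is $s>\tau_{\rm sc}$ with

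$$\int_0^\infty\sum_{k\ge2}e^{2sk}|b_k(u)|^2\,{\rm d}u<\infty .$$

For almost every $u$, the function $1/(f+u)$ then extends analytically to $\mathbb A_s$. Thus $f$ is meromorphic there and omits almost every negative number. Its image is open in the Riemann sphere, so it omits all of $(-\infty,0]\cup\{\infty\}$. This contradicts the definition of $\tau_{\rm sc}$.

**The Limit When $\tau_{\rm gen}>\tau_{\rm sc}$.** Fix $\tau_{\rm sc}<y<s<\tau_{\rm gen}$. As in Appendix A.1, $f$ takes a negative value on $|z|=e^{\tau_{\rm sc}}$. By the open mapping theorem, there is a bounded interval of $u>0$ for which $f+u$ has a zero $z_u$ in a fixed compact subset of $\mathbb A_y$. At this zero, $r_u=(f+u)A_u-1$ equals $-1$.

For such $u$, put $S(x)=\sum_k|\hat r_u(k)|^2e^{2x|k|}$. Cauchy–Schwarz gives $S(y)\gtrsim1$. By Lemma 2, the coefficients of $A_u$ are $O(e^{-\tau|k|})$ for $|k|\le J$, so $S(s)\lesssim e^{2(s-\tau)J}$. Hölder's inequality $S(y)\le S(0)^{1-y/s}S(s)^{y/s}$ now gives

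$$\epsilon_J(u)\gtrsim S(0)\gtrsim\exp\Big(-2Jy\,\frac{s-\tau}{s-y}\Big).$$

Integrate over the interval, and then let $y\downarrow\tau_{\rm sc}$ and $\tau\uparrow\tau_{\rm sc}$. We obtain $\liminf\Delta_J^{1/J}\ge e^{-2\tau_{\rm sc}}$. ∎

## C Omitted Proofs in Section 5

We keep the notation of Appendix B. The generated law is ${\sf N}(\mathbf 0,\widehat{\boldsymbol\Gamma})$ for some $\widehat{\boldsymbol\Gamma}$. Define the accumulated truncation error

$$\mathcal E_J(w)=\int_0^\infty\frac{E_{u,J}(w)}{(f(w)+u)^\eta}\,{\rm d}u .$$

By Lemma 2, it is analytic on $\mathbb A_\tau$ and $O(e^{-\tau J})$ there. Its Fourier coefficients are real. Theorem 2 follows from two propositions.

**Proposition 2 (Covariance Error).** *Let $N\ge4J$ and $\varepsilon=\sqrt Ne^{-2\tau J}+e^{-\theta J}+\sqrt Ne^{-T}$. There is a constant $C$ such that*

$$C^{-1}\sqrt N\|\mathcal E_J\|-C\varepsilon\le\|\widehat{\boldsymbol\Gamma}-\boldsymbol\Gamma\|_{\rm F}\le C\sqrt N\|\mathcal E_J\|+C\varepsilon .$$

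*Moreover, $\|\widehat{\boldsymbol\Gamma}-\boldsymbol\Gamma\|_2\lesssim e^{-\theta J}+\sqrt Ne^{-T}$.*

**Proposition 3 (Cancellation Across Noise Levels).** *For $\eta\in\{0,1\}$,*

$$\limsup_{J\to\infty}\|\mathcal E_J\|^{1/J}=e^{-\tau_{\rm gen}} .$$

### C.1 Proofs of Theorem 2 and Corollary 1

Suppose $\|\widehat{\boldsymbol\Gamma}-\boldsymbol\Gamma\|_2\le m_-/2$. The eigenvalues $\lambda_i$ of $\boldsymbol\Gamma^{-1}\widehat{\boldsymbol\Gamma}$ then lie in $[1/2,3/2]$. The KL divergence and the Hellinger affinity $\mathcal H$ satisfy

$$
{\rm KL}=\frac12\sum_i\Big(\frac1{\lambda_i}-1+\log\lambda_i\Big),\qquad
-\log\mathcal H=\frac14\sum_i\log\frac{(1+\lambda_i)^2}{4\lambda_i}.
$$

Both quantities are comparable to $\|\widehat{\boldsymbol\Gamma}-\boldsymbol\Gamma\|_{\rm F}^2$. Also $1-\mathcal H\le{\rm TV}\le\sqrt{{\rm KL}/2}$. In particular, ${\rm TV}\lesssim\|\widehat{\boldsymbol\Gamma}-\boldsymbol\Gamma\|_{\rm F}$, and this bound is trivial if the operator norm exceeds $m_-/2$. The two propositions and (3) give (2), and hence part 1.

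For part 2, the operator norm tends to zero by Proposition 2. By Proposition 3, $\sqrt N\|\mathcal E_J\|\le N^{1/2-c\tau_{\rm gen}+o(1)}$, with equality along a subsequence. Along that subsequence, this quantity diverges and dominates $\varepsilon$, because $2\tau>\tau_{\rm gen}$. This gives the KL exponent. It also gives $\mathcal H\to0$, and thus ${\rm TV}\to1$, along the subsequence.

The first claim of Corollary 1 combines the two theorems. As $c\downarrow1/(2\tau_{\rm gen})$, the exponent tends to $1-\tau_{\rm sc}/\tau_{\rm gen}$, which approaches $1/2$ in row (d) of Proposition 1. Conversely, ${\rm TV}\to0$ forces $c\ge1/(2\tau_{\rm gen})$. Then (3) and (4) give $\mathcal L_{N,J}\lesssim N^{1-\tau/\tau_{\rm gen}}+1=o(\sqrt N)$. ∎

### C.2 Proof of Proposition 2

**The Covariance Equation.** Put $\beta=(1+\eta)/2$ and $\mathbf G_u=e^t\,{\rm Cov}(\mathbf X_{T-t}^\leftarrow)$. Equation (1) gives

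$$\partial_u\mathbf G_u=\beta(\mathbf A_u\mathbf G_u+\mathbf G_u\mathbf A_u^\top)-\eta\mathbf I,\qquad\mathbf G_U=(1+U)\mathbf I,\qquad\mathbf G_0=\widehat{\boldsymbol\Gamma}.$$

Let $\mathbf Z_u=\mathbf G_u-\boldsymbol\Gamma-u\mathbf I$ and $\mathbf R_u=\mathbf A_u(\boldsymbol\Gamma+u)-\mathbf I$. Writing ${\rm sym}(\mathbf M)=\mathbf M+\mathbf M^\top$, we get

$$\partial_u\mathbf Z_u=\beta\,{\rm sym}(\mathbf A_u\mathbf Z_u+\mathbf R_u),\qquad\mathbf Z_U=\mathbf I-\boldsymbol\Gamma .$$

The corresponding equation on $\mathbb S$ is $\partial_u\zeta_u=2\beta(A_u\zeta_u+r_u)$. It has the solution

$$\zeta_u=-2\beta\int_u^\infty\exp\Big(-2\beta\int_u^vA_x\,{\rm d}x\Big)r_v\,{\rm d}v .$$

By Lemma 2, the exponential equals $\big(\frac{f+u}{f+v}\big)^{1+\eta}(1+O(e^{-\tau J}))$, and $|r_v|\lesssim e^{-\tau J}/(1+v)$. Hence $\|\zeta_u\|_\infty\lesssim e^{-\tau J}$ uniformly in $u$. Inserting the expansion of $\delta_v$ gives

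$$\zeta_0=g_J+O(e^{-2\tau J}),\qquad g_J=2(1+\eta)f^{1+\eta}\,{\rm Re}\big[w^{J+1}\mathcal E_J\big]. \tag{5}$$

**The Boundary Contribution.** Let $\mathbf Y_u=\mathbf Z_u-{\rm Toep}(\zeta_u)$. Then $\partial_u\mathbf Y_u=\beta\,{\rm sym}(\mathbf A_u\mathbf Y_u+\mathbf M_u)$, where

$$\mathbf M_u=\mathbf A_u{\rm Toep}(\zeta_u)+\mathbf R_u-{\rm Toep}(A_u\zeta_u+r_u).$$

For any $g$, the interior rows of $\mathbf A_u{\rm Toep}(g)$ and ${\rm Toep}(A_ug)$ agree. So $\mathbf M_u$ has at most $2J$ nonzero rows. By Lemmas 2 and 3, each has norm $O(e^{-2\theta J}/(1+u))$. Thus $\|\mathbf M_u\|_{\rm F}\lesssim e^{-\theta J}/(1+u)$.

Define $\boldsymbol\Phi_0=\mathbf I$ and $\partial_u\boldsymbol\Phi_u=-\beta\boldsymbol\Phi_u\mathbf A_u$. Lemma 3 and Grönwall's inequality, applied to $(1+u)^\beta\boldsymbol\Phi_u$, give $\|\boldsymbol\Phi_u\|_2^2\lesssim(1+u)^{-1}$. Variation of constants gives

$$\mathbf Y_0=\boldsymbol\Phi_U\mathbf Y_U\boldsymbol\Phi_U^\top-\beta\int_0^U\boldsymbol\Phi_u\,{\rm sym}(\mathbf M_u)\,\boldsymbol\Phi_u^\top\,{\rm d}u .$$

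Since $\|\mathbf Y_U\|_{\rm F}\lesssim\sqrt N$, we obtain

$$\|\widehat{\boldsymbol\Gamma}-\boldsymbol\Gamma-{\rm Toep}(\zeta_0)\|_{\rm F}\lesssim\sqrt Ne^{-T}+e^{-\theta J}. \tag{6}$$

Together with $\|\zeta_0\|_\infty\lesssim e^{-\tau J}$, this proves the operator norm bound.

**The Bulk Contribution.** We have

$$\big\|2\,{\rm Re}[w^{J+1}\mathcal E_J]\big\|^2=2\|\mathcal E_J\|^2+2\,{\rm Re}\int_{\mathbb S}w^{2J+2}\mathcal E_J^2 .$$

Cauchy's estimate bounds the last integral by $O(e^{-4\tau J})$. Thus $\|g_J\|$ is comparable to $\|\mathcal E_J\|$, up to an additive $O(e^{-2\tau J})$.

The function $g_J$ extends to $\mathbb A_\tau$ as $(1+\eta)f^{1+\eta}[w^{J+1}\mathcal E_J(w)+w^{-J-1}\mathcal E_J(1/w)]$, which is bounded uniformly in $J$. Hence $\sum_{|k|>N/2}|\hat g_J(k)|^2\lesssim e^{-\tau N}\le e^{-4\tau J}$. The identity $\|{\rm Toep}(g)\|_{\rm F}^2=\sum_k(N-|k|)_+|\hat g(k)|^2$ now gives

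$$\tfrac N2\big(\|g_J\|^2-O(e^{-4\tau J})\big)\le\|{\rm Toep}(g_J)\|_{\rm F}^2\le N\|g_J\|^2 .$$

Combining this with (5) and (6) completes the proof. ∎

### C.3 Proof of Proposition 3

We show that the $L^2(\mathbb S)$-valued power series $\sum_{J\ge0}z^J\mathcal E_J$ has radius of convergence $e^{\tau_{\rm gen}}$.

**Step 1: The Generating Function.** By Lemma 2, the series converges for $|z|<e^{\tau_{\rm sc}}$. Summing the definition of $E_{u,J}$ gives, for $w\in\mathbb S$,

$$
F_\eta(z,w):=(z-w)\sum_{J\ge0}z^J\mathcal E_J(w)=\int_0^\infty\frac{a_u(1/w)\,(a_u(z)-a_u(w))}{(f(w)+u)^\eta}\,{\rm d}u .
$$

Multiplication by $z-w$ is invertible on $L^2(\mathbb S)$ when $|z|>1$. The radius of convergence is therefore the largest $e^s$ such that $z\mapsto F_\eta(z,\cdot)$ extends analytically to $1<|z|<e^s$.

For $\lambda\in\mathbb C\setminus K$, the values of $f-\lambda$ on $\mathbb S$ form a segment that misses $0$. So $\log(f-\lambda)$ is analytic near $\mathbb S$, invariant under $w\mapsto1/w$, and unique up to a constant. Its coefficients $\chi_k(-\lambda)$ for $k\ge1$ are single-valued and analytic in $\lambda$. They decay exponentially in $k$, locally uniformly in $\lambda$. Define

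$$\Psi(\lambda;z,w)=\exp\sum_{k\ge1}\chi_k(-\lambda)\,(z^{-k}-w^{-k}).$$

This function is analytic for $\lambda\notin K$ and **all** $|z|>1$, and continuous in $w\in\mathbb S$. It equals $1+O(1/\lambda)$ as $\lambda\to\infty$.

For $u\ge0$, we have $\Psi(-u;z,w)=a_u(1/w)/a_u(1/z)$. Thus, for $1<|z|<e^{\tau_{\rm sc}}$,

$$
F_\eta(z,w)=\int_0^\infty Q(-u)\,{\rm d}u,\qquad
Q(\lambda)=\Big[\frac{\Psi(\lambda;z,w)}{f(z)-\lambda}-\frac1{f(w)-\lambda}\Big]\frac1{(f(w)-\lambda)^\eta}.
$$

**Step 2: Continuation up to $\tau_{\rm gen}$.** The function $Q$ is analytic off $K\cup\{f(z)\}$ and is $O(\lambda^{-2})$ at infinity. Take a contour in $\mathbb C\setminus(-\infty,0]$ that winds once around this set. Deforming it onto the two sides of the negative axis shows that

$$\int_0^\infty Q(-u)\,{\rm d}u=\frac1{2\pi\mathrm i}\oint Q(\lambda)\,({\rm Log}\,\lambda-\varphi(z))\,{\rm d}\lambda .$$

Since $\varphi(z)={\rm Log}\,f(z)$ in this range, the last factor removes the pole at $f(z)$. We may shrink the contour to the boundary $\mathcal C_\epsilon$ of the $\epsilon$-neighborhood of $K$, for any $\epsilon\le m_-/2$. Evaluating the second term of $Q$ by residues gives

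$$
F_\eta(z,w)=G_\eta(z,w)-\frac1{2\pi\mathrm i}\oint_{\mathcal C_\epsilon}\frac{\Psi(\lambda;z,w)}{(f(w)-\lambda)^\eta}\cdot\frac{{\rm Log}\,\lambda-\varphi(z)}{\lambda-e^{\varphi(z)}}\,{\rm d}\lambda, \tag{7}
$$

where $G_0=\varphi(w)-\varphi(z)$ and $G_1=-1/f(w)$.

The last quotient is singular only when $\varphi(z)={\rm Log}\,\lambda+2\pi\mathrm in$ with $n\ne0$. For $s<\tau_{\rm gen}$, the compact set $\varphi(\overline{\mathbb A}_s)$ has positive distance from $\bigcup_{n\ne0}(\Lambda+2\pi\mathrm in)$. For small enough $\epsilon$, the right side of (7) is therefore analytic on $1<|z|<e^s$. The radius of convergence is at least $e^{\tau_{\rm gen}}$.

For the converse, suppose that $F_\eta$ extends analytically to $\Omega=\{1<|z|<e^s\}$ for some $s>\tau_{\rm gen}$.

**Step 3: The Function $\varphi$ Also Extends to $\Omega$.** For $1<|z|<e^{\tau_{\rm sc}}$, define

$$
\begin{aligned}
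H_0(z,w)&=F_0(z,w)-\varphi(w)=\int_0^\infty\Big[a_u(z)a_u(1/w)-\frac1{1+u}\Big]{\rm d}u,\\
H_1(z,w)&=F_1(z,w)+\frac1{f(w)}=\int_0^\infty\frac{a_u(z)a_u(1/w)}{f(w)+u}\,{\rm d}u .
\end{aligned}
$$

Both integrals are analytic in $w\in\mathbb A_{\tau_{\rm sc}}$. On the diagonal, $H_0(z,z)=-\varphi(z)$ and $H_1(z,z)=1/f(z)$. Moreover, $H_0(z,\cdot)$ has no positive frequencies.

Let ${\rm ev}_z\,g=\sum_{k\le0}\hat g(k)z^k$. This is a bounded functional on $L^2(\mathbb S)$ that depends analytically on $z$ for $|z|>1$. We have

$$\varphi(z)=-{\rm ev}_z\,H_0(z,\cdot). \tag{8}$$

For $\eta=0$, this extends $\varphi$ to $\Omega$.

For $\eta=1$, partial fractions give

$$
H_0=(f(w)-f(z))H_1+B,\qquad B(z,w)=\int_0^\infty\Big[\frac{\Psi(-u;z,w)}{f(w)+u}-\frac1{1+u}\Big]{\rm d}u . \tag{9}
$$

The function $B$ is analytic for all $|z|>1$, and $H_1$ is analytic on $\Omega$ by hypothesis. Let $h_k(z)$ be the $k$-th Fourier coefficient of $H_1(z,\cdot)$. For $k\ge1$, equation (9) shows that $f(z)h_k(z)$ equals the $k$-th coefficient of $f(w)H_1+B$, which is analytic on $\Omega$.

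If some $h_k$ with $k\ge1$ is not identically zero, division extends $f$ meromorphically to $\Omega$. Otherwise $1/f(z)={\rm ev}_zH_1(z,\cdot)$, and again $f$ extends meromorphically. In either case, (8) and (9) extend $\varphi$ meromorphically. A pole of $\varphi$ would be an essential singularity of $f=e^\varphi$. So $\varphi$ is analytic on $\Omega$.

**Step 4: A Return to the Spectrum Is a Singularity.** By Step 3 and the symmetry $z\mapsto1/z$, $\varphi$ is analytic on $\mathbb A_s$. The definition of $\tau_{\rm gen}$ and compactness give a point $z_0$ with

$$|z_0|=e^{\tau_{\rm gen}},\qquad\varphi(z_0)=\log\lambda_0+2\pi\mathrm in,\qquad\lambda_0\in K,\quad n\ne0 .$$

Let $z\to z_0$ inside $\mathbb A_{\tau_{\rm gen}}$. Near $z_0$, we have $\varphi(z)={\rm Log}\,f(z)+2\pi\mathrm in$. Hence $\lambda:=f(z)$ lies outside $K$ and tends to $\lambda_0$.

Enlarge the contour in (7) to the fixed contour $\mathcal C_{m_-/2}$, on which the integrand stays bounded. This crosses a simple pole at $f(z)$. Uniformly in $w$, we get

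$$F_\eta(z,w)=-2\pi\mathrm in\,\frac{\Psi(\lambda;z,w)}{(f(w)-\lambda)^\eta}+O(1). \tag{10}$$

It remains to show that $\|\Psi(\lambda;z,\cdot)\|\to\infty$. Choose the branch of $\log(f-\lambda)$ on $\mathbb S$ with imaginary part in $[-\pi,\pi]$. The derivative of $f$ along $\mathbb S$ has finitely many zeros, each of finite order. So the law of $f(w)$ has a density in $L^p$ for some $p>1$. Hölder's inequality then bounds $\log(f-\lambda)$ in $L^1(\mathbb S)$ as $\lambda\to\lambda_0$. In particular, its coefficients $\chi_k(-\lambda)$, $k\ge0$, are bounded uniformly in $k$ and $\lambda$.

Since $|z|$ stays away from $1$, the definition of $\Psi$ gives

$$
|\Psi(\lambda;z,w)\,\Psi(\lambda;z,1/w)|=\frac{\big|\exp\big(\chi_0(-\lambda)+2\sum_{k\ge1}\chi_k(-\lambda)z^{-k}\big)\big|}{|f(w)-\lambda|}\gtrsim\frac1{|f(w)-\lambda|}.
$$

By Cauchy–Schwarz, $\|\Psi(\lambda;z,\cdot)\|^2\gtrsim\int_{\mathbb S}|f-\lambda|^{-1}$. The function $f-\lambda_0$ is Lipschitz and has a zero on $\mathbb S$, so Fatou's lemma shows that this integral tends to infinity.

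The denominator in (10) is bounded above. Thus $\|F_\eta(z,\cdot)\|\to\infty$, contradicting analyticity at $z_0\in\Omega$. The radius of convergence is exactly $e^{\tau_{\rm gen}}$. ∎

**Remark 1.** For the ODE, $f+u+\zeta_u$ solves $\partial_ug=A_ug$ and is asymptotic to $u$. Therefore

$$\log(f+\zeta_0)=\int_0^\infty\Big(\frac1{1+u}-A_u\Big){\rm d}u$$

is a trigonometric polynomial of degree at most $J$. In the bulk, the sampler thus produces an exponential spectral model in the sense of Bloomfield (1973). It follows that $\|\zeta_0\|\gtrsim|\hat\varphi(J+1)|$ for large $J$. For $\nu\in\{1,2\}$, the product formulas in Appendix A.2 give $|\hat\varphi(k)|\ge e^{-k/\ell}/k$. By (5) and Proposition 2, the ODE for these two kernels satisfies ${\rm TV}(P_0,\widehat P_J)\to1$ along all $N$ whenever $c<\ell/2$.
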